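# Stable reconstruction of trigonometric polynomials from O(|I|) nodes of a rank-1 lattice in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $I\subset\mathbb Z^d$ be an arbitrary set of $n$ frequencies, and let a reconstructing rank-1 lattice of size $M$ for $I$ be given. We show that $O(n)$ lattice nodes allow a uniformly stable reconstruction of all trigonometric polynomials supported on $I$. For prime $M$, the reconstruction with accuracy $\varepsilon$ takes $O(n\log^3 n\,\log^2(n/\varepsilon))$ arithmetic operations. For general $M$, a factor polynomial in $\log\log M$ appears. A randomized algorithm finds the nodes at nearly linear cost as well, and all constants are independent of $d$ and $I$. With $n^{1+o(1)}$ operations and accuracy $n^{-O(1)}$, the Fourier matrix itself can be made well conditioned. As a consequence, the error bound of Dolbeault, Krieg and Ullrich is attained in every periodic Hilbert space with square summable inverse weights, by an algorithm of nearly linear cost once the nodes are chosen.

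*Keywords and phrases:* trigonometric polynomials, rank-1 lattice, subsampling, sparse fast Fourier transform, spectral sparsification, sampling numbers

*AMS Mathematics Subject Classification:* 65T40, 65T50, 41A25, 68W20

## 1 Introduction

The fast Fourier transform has three properties that make it useful for approximation. The number of samples is proportional to the number of frequencies, the reconstruction is stable, and the cost is nearly linear. In many variables, one works with trigonometric polynomials
$$p(\mathbf x)=\sum_{\mathbf k\in I}\hat p_{\mathbf k}\,\mathrm e^{2\pi\mathrm i\mathbf k\cdot\mathbf x},\qquad I\subset\mathbb Z^d,\quad |I|=n,$$
whose frequency set is far from a box. It is natural to ask whether all three properties survive for every $I$.

Kämmerer, Potts and Volkmer [15] sample at a reconstructing rank-1 lattice of size $M$. Their method is perfectly stable and needs $M$ samples and $O(M\log M)$ operations. However, already for hyperbolic crosses, $M$ must be of order $n^2$ up to logarithmic factors [14], and half of the order of convergence is lost [5]. The conclusion of [15] therefore asks for algorithms that use only $O(|I|)$ values of the reconstructing lattice, and it names the sparse FFT [11] as the model for their speed.

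Later work achieved parts of this goal.

- Bartel, Kämmerer, Potts and Ullrich [2] select $O(n)$ lattice nodes that give a stable least squares problem. Their fast algorithm is still the FFT of length $M$. The existence of such nodes, even without weights, follows from the solution of the Kadison–Singer problem [20, 22].
- Multiple rank-1 lattices [13, 6] and multiple shifts [10] allow fast algorithms, but use more than a constant number of samples per frequency.
- For $M$ a power of two, Kapralov [16] estimates $n$ prescribed Fourier coefficients from $O(n)$ samples in nearly linear time. His guarantee holds with a certain probability for each fixed signal, so it gives no stability bound for a fixed set of nodes.

In this paper, we obtain the three properties together for every frequency set and every reconstructing lattice. We are not aware of an earlier result of this kind. Costs are counted in arithmetic operations, and the main results are as follows.

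1. There are $O(n)$ lattice nodes and a linear reconstruction that is exact for all polynomials supported on $I$ and has an absolute stability constant. For prime $M$, it is applied with accuracy $\varepsilon$ in $O(n\log^3n\log^2(n/\varepsilon))$ operations, and a randomized algorithm finds the nodes in $n(\log n)^{O(1)}+O(dn)$ operations. General $M$ costs a factor polynomial in $\log\log M$ (Theorem 4.3). With a slower selection, $(1+\delta)n+3$ nodes suffice (Corollary 4.4).
2. There are $O(n)$ lattice nodes whose Fourier matrix has bounded condition number and is applied with accuracy $n^{-O(1)}$ in $n^{1+o(1)}$ operations. If weights are allowed, a randomized algorithm finds such nodes at the same cost (Theorem 5.3).
3. In every periodic Hilbert space with square summable inverse weights, the bound of Dolbeault, Krieg and Ullrich [9] is attained with absolute constants and nearly linear reconstruction cost. Under polynomial decay and growth assumptions, the nodes are found in $n^{1+o(1)}$ operations (Theorem 6.2).

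For recent results of optimal order in particular classes of mixed smoothness, see [17, 27].

As in the sparse FFT, we sample along random arithmetic progressions, which distributes the frequencies into bins. The obstacle to uniform stability is that a few bins may be very full. This is the maximum load problem of linear hashing, for which Knudsen's upper bound [18] is about $n^{1/3}$. We get around it in two ways. In Section 4, we add one unknown for each full bin. There are only $O(n)$ of them, and the enlarged problem is well conditioned. In Section 5, we use multidimensional progressions, whose loads are all $n^{o(1)}$.

Both constructions give a slightly too large set of candidate nodes with a fast transform. We then thin it out, which preserves the fast transform, as in [2]. The thinning combines the random walk of Reis and Rothvoss [23], the potential function of Lee and Sun [19], and the sketches of Spielman and Srivastava [24]. For graphs, nearly linear algorithms of this type are given in [19, 12], and the existence statement in the form needed here is due to Cohen, Nelson and Woodruff [8]. We include a full proof, because we have access to our matrices only through products with vectors.

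Section 2 collects notation and known tools, and Section 3 treats the selection of rows. Sections 4 and 5 contain the two constructions. Section 6 applies them to the approximation of functions, and Section 7 concludes.

## 2 Prerequisite

We write $e(u):=\exp(2\pi\mathrm iu)$ and $\mathbb Z_M:=\mathbb Z/M\mathbb Z$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $|u|_{\mathbb T}$ the distance from $u$ to $\mathbb Z$. The identity matrix is $\mathbf 1$. The letter $C$ denotes constants that may change from line to line and are absolute unless stated otherwise. We always assume $n\ge3$.

We count arithmetic operations, evaluations of elementary functions, operations modulo $M$ and random draws at unit cost. Rounding errors are not considered.

### 2.1 Rank-1 lattices

The rank-1 lattice with generating vector $\mathbf z\in\mathbb Z^d$ has the nodes $\mathbf x_j=j\mathbf z/M\bmod1$, $j\in\mathbb Z_M$. It is *reconstructing* for $I$ if $\mathbf k\mapsto\mathbf k\cdot\mathbf z\bmod M$ is injective on $I$. Let $S\subset\mathbb Z_M$ be the image of $I$. The restriction of $p$ to the lattice is
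$$f(j)=\sum_{h\in\mathbb Z_M}c_h\,e(hj/M),\qquad j\in\mathbb Z_M,\tag{2.1}$$
where $c_S:=(c_h)_{h\in S}$ is the coefficient vector of $p$ and $c_h=0$ for $h\notin S$. It therefore suffices to treat arbitrary sets $S\subset\mathbb Z_M$ of size $n$. Passing between the two settings costs $O(d)$ operations per frequency and per node, which we omit in Sections 3 to 5.

To control frequencies outside $S$, we call $\mu:\mathbb Z_M\to[0,1]$ a *profile* if $\sum_h\mu(h)\le2n$. It is *adapted* if $\mu=1$ on $S$. For the reconstruction of polynomials, one takes the indicator function of $S$.

For every matrix $(\kappa_{b,h})$, the Cauchy–Schwarz inequality gives
$$\sum_b\Big|\sum_h\kappa_{b,h}\sqrt{\mu(h)}\,c_h\Big|^2\le\Big(\max_b\sum_h|\kappa_{b,h}|\mu(h)\Big)\Big(\max_h\sum_b|\kappa_{b,h}|\Big)\|c\|^2.\tag{2.2}$$

### 2.2 Fast evaluation using Taylor expansion

The following nonequispaced FFT is known, cf. [1] and [15, Section 4.1].

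**Lemma 2.1.** *Let $q\ge2$ be a power of two, $\xi_1,\dots,\xi_{n'}\in\mathbb T^r$ and $0<\varepsilon\le1/2$. The matrix $(e(t\cdot\xi_h))$ with rows $t\in\{0,\dots,q-1\}^r$ has an entrywise $\varepsilon$-approximation which, like its adjoint, can be applied in $(C\log(r/\varepsilon))^r(q^r\log q+n')$ operations.*

*Proof.* Write $\xi_h=(b_h+\eta_h)/q$ with $b_h\in\mathbb Z^r$ and $\eta_h\in[0,1)^r$. Replace each factor $e(\eta_{h,i}t_i/q)$ by a Taylor polynomial with $C\log(r/\varepsilon)$ terms. Each term of the product requires two diagonal scalings and one FFT of size $q^r$. ∎

### 2.3 Sums of random matrices

We use two inequalities from [26]. If $A_j$ are Hermitian $D\times D$ matrices with $\|\sum_jA_j^2\|\le\eta^2$ and $\epsilon_j$ are independent random signs, then
$$\mathbb P\Big(\Big\|\sum_j\epsilon_jA_j\Big\|>\eta\ell\Big)\le2D\exp(-\ell^2/2).\tag{2.3}$$
The second is a special case of the Bernstein inequality with intrinsic dimension [26, Chapter 7]. Here the variance is bounded by $(\Lambda/R)\operatorname{diag}\mu$, whose intrinsic dimension is at most $2n$.

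**Lemma 2.2.** *Let $\mu$ be an adapted profile, $\Lambda\ge1$ and $0<\theta\le1$. Let $Y_1,\dots,Y_R$ be independent, identically distributed matrices with $0\preceq Y_i\preceq\Lambda\mathbf 1$ and $\mathbb EY_i\preceq\operatorname{diag}\mu$. If $R\ge C\theta^{-2}\Lambda\log n$, then $\|R^{-1}\sum_iY_i-\mathbb EY_1\|\le\theta$ with probability at least $0.99$.*

## 3 Fast selection of rows

For $x<1$ and Hermitian $X\prec\mathbf 1$, we define
$$\psi(x):=\exp\Big(\frac{x}{1-x}\Big)-1-x\ \ge 0,\qquad\Psi(X):=\operatorname{tr}\psi(X).$$
With $z=1/(1-x)$ we have $z^2/2\le\exp(z-1)\le\psi(x)+2$. Hence $Z:=(\mathbf 1-X)^{-1}$ satisfies
$$Z^2\preceq4\cdot\mathbf 1+2\psi(X),\qquad\|Z\|\le1+\log(\Psi(X)+2).\tag{3.1}$$

**Lemma 3.1.** *Let $X\prec\mathbf 1$ and $\|Z\|\le\ell$, where $\ell\ge1$. If $\Delta$ is Hermitian and $\|\Delta\|\le1/(2\ell^2)$, then $X+\Delta\prec\mathbf 1$ and*
$$\Psi(X+\Delta)\le\Psi(X)-\operatorname{tr}\Delta+\operatorname{tr}\Big(Z^2\exp(Z-\mathbf 1)\big(\Delta+4\Delta(\mathbf 1+Z^2)\Delta\big)\Big).$$

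*Proof.* The matrix $Z^{1/2}\Delta Z^{1/2}$ has norm at most $1/2$, which gives the first claim. Since $1/(1-y)\le1+y+2y^2$ for $|y|\le1/2$, we obtain
$$Z':=(\mathbf 1-X-\Delta)^{-1}\preceq Z+Q_1+Q_2,\qquad Q_1:=Z\Delta Z,\quad Q_2:=2Z\Delta Z\Delta Z.$$
Here $\|Q_1\|\le1/2$ and $0\preceq Q_2\preceq\mathbf 1/2$. Thus $Q:=Q_1+Q_2$ satisfies $Q^2\preceq2Q_1^2+Q_2$, and
$$\exp Q\preceq\mathbf 1+Q+Q^2\preceq\mathbf 1+Z\big(\Delta+\Delta(4Z+2Z^2)\Delta\big)Z.$$
Moreover, $4Z+2Z^2\preceq4(\mathbf 1+Z^2)$. Monotonicity of the trace exponential and the Golden–Thompson inequality yield
$$\operatorname{tr}\exp(Z'-\mathbf 1)\le\operatorname{tr}\big(\exp(Z-\mathbf 1)\exp Q\big).$$
Subtracting $\operatorname{tr}(\mathbf 1+X+\Delta)$ gives the assertion. ∎

The next lemma removes a fixed fraction of the rows of a matrix.

**Lemma 3.2.** *Let $B\in\mathbb C^{m\times D}$ have the rows $v_j^*$, with $\|B\|\le1$, $\|B\|_F^2\le k$, $k\ge1$ and $m\ge10^8k$. Suppose that $B$ and $B^*$ can be applied in $T\ge m+D$ operations. Then a randomized algorithm with $T(\log(m+D))^{O(1)}$ operations computes $x\in[-1,1]^m$ with the following property. With probability at least $1/2$, each of the values $1$ and $-1$ is taken by at least $m/8$ entries of $x$, and*
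$$\Big\|\sum_jx_jv_jv_j^*\Big\|\le C\sqrt{k/m}.\tag{3.2}$$

*Proof.* Put $G:=B^*B$ and
$$s:=10^4\sqrt{k/m},\quad\ell:=\lceil C\log(m+D)\rceil,\quad\eta:=\frac1{100\ell^3},\quad t_*:=100\eta^{-2}.$$

*The walk.* We start at $x=0$ and perform $t_*$ steps. At time $t$, let
$$X^\pm:=\pm s^{-1}\sum_jx_jv_jv_j^*-20t\eta^2G,\qquad Z^\pm:=(\mathbf 1-X^\pm)^{-1},$$
$$p_j:=\|v_j\|^2+\|Z^+v_j\|^2+\|Z^-v_j\|^2.$$
We compute estimates $\tilde p_j$ as described below. The index $j$ is *active* if $|x_j|<1$ and $\tilde p_j\le s^2$. For every active $j$, we add $\eta\epsilon_j$ to $x_j$, with independent random signs $\epsilon_j$. Since $1/\eta$ is an integer, $x$ stays in $[-1,1]^m$.

We call the state *regular* if $X^\pm\prec\mathbf 1$ and $\Psi(X^+)+\Psi(X^-)\le40000k$. In a regular state, (3.1) gives
$$\|Z^\pm\|\le\ell,\qquad\sum_jp_j\le k+8k+80000k\le10^5k.\tag{3.3}$$

*The estimates.* We have $X^++X^-\succeq-4000\cdot\mathbf 1$. In a regular state, the spectra of $\mathbf 1-X^\pm$ therefore lie in $[1/\ell,4002]$. A truncated Neumann series of degree $O(\ell)$ approximates $1/y$ on this interval within a factor $2$. Let $\tilde Z^\pm$ be this polynomial evaluated at $\mathbf 1-X^\pm$.

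For $O(\ell)$ independent standard complex Gaussian vectors $g$, we compute $Bg$ and $B\tilde Z^\pm g$, and we average the squared moduli of their $j$-th entries. Let $\tilde p_j$ be $8$ times the sum of the three averages. This computation is defined in every state and costs $O(\ell^2T)$ operations. In a regular state, the tail bound for $\chi^2$ variables shows that
$$p_j\le\tilde p_j\le16p_j\quad\text{for all }j\tag{3.4}$$
with probability at least $1-\exp(-\ell)$.

*One step.* Assume that the state is regular and that (3.4) holds. The increment of $X^\pm$ is
$$\Delta=\pm N-20\eta^2G,\qquad N:=\frac\eta s\sum_{j\text{ active}}\epsilon_jv_jv_j^*.$$
Active rows satisfy $\|v_j\|^2\le s^2$. By (2.3), the event $\mathcal E:=\{\|N\|\le\eta\ell\}$ has probability at least $1-2D\exp(-\ell^2/2)\ge1/2$. On $\mathcal E$, Lemma 3.1 applies.

Fix one of the two signs and put $U:=\mathbf 1+(Z^\pm)^2$. By symmetry and by the definition of the active indices,
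$$\mathbb E(N1_{\mathcal E})=0,\qquad\mathbb E(NUN)=\frac{\eta^2}{s^2}\sum_{j\text{ active}}(v_j^*Uv_j)\,v_jv_j^*\preceq\eta^2G.$$
Also $\Delta U\Delta\preceq2NUN+1600\eta^4\ell^2G$. Consequently,
$$\mathbb E\big((\Delta+4\Delta U\Delta)1_{\mathcal E}\big)\preceq(-10\eta^2+8\eta^2+6400\eta^4\ell^2)\,G\preceq0,$$
and Lemma 3.1 gives
$$\mathbb E\,\Psi(X^\pm+\Delta1_{\mathcal E})\le\Psi(X^\pm)+20\eta^2k.\tag{3.5}$$

*All steps.* For the analysis, we stop the walk at the first irregular state, or just before the first step in which (3.4) or $\mathcal E$ fails. The stopped walk satisfies $X^\pm\prec\mathbf 1$. By (3.5),
$$\Psi(X^+)+\Psi(X^-)+40\eta^2k(t_*-t)$$
is a nonnegative supermartingale with initial value $4000k$. It exceeds $40000k$ with probability at most $1/10$. If the constant in $\ell$ is large, the other two reasons for stopping have total probability at most $1/10$.

If the walk is never stopped, then $X^\pm\prec\mathbf 1$ at time $t_*$. This gives $\|\sum_jx_jv_jv_j^*\|\le2001s$, which is (3.2).

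*Progress.* Let $A_t$ be the number of active indices in step $t$ of the unstopped walk. At the end,
$$\mathbb E\Big(\sum_jx_j\Big)^2=\mathbb E\sum_jx_j^2=\eta^2\,\mathbb E\sum_tA_t\le m.$$
Hence $\sum_tA_t<0.15\,mt_*$ and $|\sum_jx_j|\le m/4$, except with probability at most $1/15+16/m$.

If the walk is never stopped, (3.3) and (3.4) show that at most $m/10$ indices have $\tilde p_j>s^2$ in any step. If more than $m/4$ entries ended with $|x_j|<1$, we would thus have $A_t\ge0.15m$ for all $t$. So at least $3m/4$ entries equal $\pm1$. The numbers of entries $1$ and $-1$ differ by at most $m/2$, and both are therefore at least $m/8$. The total failure probability is below $1/2$. ∎

**Theorem 3.3.** *Let $0<\theta\le1$, $k\ge1$, and let $B\in\mathbb C^{m\times D}$ satisfy $\|B\|\le2$ and $\|B\|_F^2\le k$. Suppose that a matrix $\tilde B$ with $\|\tilde B-B\|\le\theta/(100\sqrt m)$ and its adjoint can be applied in $T\ge m+D$ operations. Then a randomized algorithm with $O(T\log^C(m+D))$ operations finds, with probability at least $0.99$, a diagonal matrix $W$ with at most $Ck/\theta^2$ nonzero entries such that*
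$$0\preceq W\preceq(1+m/k)\mathbf 1,\qquad\|B^*WB-B^*B\|\le\theta.$$

*Proof.* If $k\ge m$, take $W=\mathbf 1$. Now let $k<m$. We first assume $\tilde B=B$ and $\|B\|\le1$, and we ignore the upper bound on $W$.

Start with the weights $w_j=1$. In each round, apply Lemma 3.2 to the rows $\sqrt{w_j/2}\,v_j^*$ with $w_j>0$, using $1000k$ in place of $k$. Repeat, at most $C\log(m+D)$ times, until the output passes a test of its conclusions.

For the test, we count the entries $\pm1$ and estimate the norm of the matrix $E$ in (3.2) by $\|E^\ell g\|^{1/\ell}$. Here $g$ is Gaussian and $\ell=\lceil C\log(m+D)\rceil$. The estimate is correct within a factor $2$, except with probability at most $(D+1)4^{-\ell}$. After acceptance, choose one random sign $\epsilon$ and replace every $w_j$ by $w_j(1+\epsilon x_j)$. Stop when at most $Ck/\theta^2$ weights are positive.

The sum $\sum_jw_j\|v_j\|^2$ is a nonnegative martingale, so it stays below $1000k$ with probability at least $0.999$. The number $m_i$ of positive weights falls by a factor $7/8$ in each round. Thus there are $O(\log m)$ rounds, and the errors $O(\sqrt{k/m_i})$ add up to at most $\theta$ if the constant in the stopping rule is large. In particular, the rescaled matrix has norm at most $1$ in every round. This proves the special case.

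In general, apply the special case to $\frac14\big(\tilde B,\ \sqrt{k/m}\,\mathbf 1\big)$ with accuracy $\theta/32$. The second diagonal block gives $W\preceq(1+m/k)\mathbf 1$. The first gives $\|\tilde B^*W\tilde B-\tilde B^*\tilde B\|\le\theta/2$. Since $\|W^{1/2}\tilde B\|\le4$ and $\|W^{1/2}(\tilde B-B)\|\le\theta/50$, replacing $\tilde B$ by $B$ adds less than $\theta/2$. ∎

## 4 Reconstruction by sampling at O(|I|) rank-1 lattice nodes

Let $\gamma\ge M/\varphi(M)$ be given, where $\varphi$ is Euler's function. One can take $\gamma=2$ for prime powers and $\gamma=O(\log\log M)$ in general. Let $q$ be the power of two with $\gamma n\le q<2\gamma n$, and fix an adapted profile $\mu$.

### 4.1 Sampling along random progressions

We use the window $g_t:=(1-e(t/q))/\sqrt2$, $0\le t<q$, and put
$$\kappa(u):=\frac1q\sum_{t=0}^{q-1}g_t\,e(tu),\qquad\rho(u):=(1+q|u|_{\mathbb T})^{-2}.$$
Sums over $b$ run through $0,\dots,q-1$. We have
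$$\sum_b|\kappa(u-b/q)|^2=1,\qquad|\kappa(u)|\le C\rho(u).\tag{4.1}$$
The first relation is Parseval's identity. The second follows from $|\kappa|\le1$ and, for $|u|_{\mathbb T}\ge2/q$, from
$$\kappa(u)=\frac{1-e(qu)}{\sqrt2\,q}\cdot\frac{e(u)-e(u+1/q)}{(1-e(u))(1-e(u+1/q))}.$$
Furthermore,
$$\sum_b\rho(u-b/q)\le C,\qquad\sum_b\rho(u-b/q)\rho(v-b/q)\le C\rho(u-v),\tag{4.2}$$
because one of the two factors in each product is at most $4\rho(u-v)$.

For a unit $a$ of $\mathbb Z_M$, the *load* of the bin $b$ is
$$\lambda_b(a):=\sum_h\mu(h)\,\rho(ha/M-b/q).$$

**Lemma 4.1.** *Let $a$ be a uniformly distributed unit. Then, for every $h\in\mathbb Z_M$,*
$$\mathbb E\sum_b\rho(ha/M-b/q)\,\lambda_b(a)\le C,\qquad\text{and}\qquad\mathbb E\sum_b\lambda_b(a)^2\le Cn.$$

*Proof.* If $h''\ne0$ has order $v$, then $h''a/M$ is uniformly distributed modulo $1$ on the reduced fractions with denominator $v$. Since $v$ divides $M$,
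$$\mathbb E\rho(h''a/M)\le\frac2{\varphi(v)}\int_0^\infty(1+qy/v)^{-2}\,\mathrm dy=\frac{2v}{q\varphi(v)}\le\frac{2\gamma}q\le\frac2n.$$
By (4.2), the first expectation is at most $C\sum_{h'}\mu(h')\,\mathbb E\rho((h-h')a/M)\le5C$. Multiplying by $\mu(h)$ and summing over $h$ gives the second estimate. ∎

We draw independent uniform units $a_1,\dots,a_R$ and independent uniform shifts $s_1,\dots,s_R\in\mathbb Z_M$. The *candidate nodes* are $s_i+ta_i$. They are indexed by the $m:=Rq$ pairs $(i,t)$ with $0\le t<q$. For a function $f$ on $\mathbb Z_M$, define $\mathcal Df\in\mathbb C^m$ by
$$(\mathcal Df)_{i,t}:=m^{-1/2}g_t\,f(s_i+ta_i).$$
Let $V$ have the columns $\sqrt{\mu(h)}\,\mathcal D\big(e(h\,\cdot/M)\big)$, $h\in\operatorname{supp}\mu$. Let $V_S$ consist of the columns with $h\in S$.

Let $u_{i,b}\in\mathbb C^m$ have the entries $q^{-1/2}e(tb/q)$ in block $i$ and zeros elsewhere. These vectors form an orthonormal basis. In this basis, $V$ has the entries
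$$R^{-1/2}\,e(hs_i/M)\,\kappa(ha_i/M-b/q)\sqrt{\mu(h)}.\tag{4.3}$$

Rounding each $ha_i/M$ to the nearest multiple of $1/q$ changes the loads by a factor of at most $3$. The rounded loads form a cyclic convolution and are computed by FFT. We call $(i,b)$ *heavy* if its rounded load exceeds a threshold $\Lambda$, and *light* otherwise. Let $H$ be the matrix whose columns are the heavy $u_{i,b}$, and put $P:=\mathbf 1-HH^*$.

**Lemma 4.2.** *Let $0<\delta\le1$. For suitable $\Lambda=O(\delta^{-1}\log n)$ and $R=O(\delta^{-1}\log^2n)$, the following holds with probability at least $0.98$. The matrix $H$ has at most $\delta n$ columns, and*
$$V^*PV\preceq\tfrac54\mathbf 1,\qquad V_S^*PV_S\succeq\tfrac14\mathbf 1.$$

*Proof.* Write $V^*PV=R^{-1}\sum_iY_i$, where $R^{-1}Y_i$ is the Gram matrix of the light rows (4.3) in block $i$. The $Y_i$ are independent and identically distributed. Light bins have load at most $3\Lambda$. Hence (2.2), (4.1) and (4.2) give $\|Y_i\|\le C\Lambda$.

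Whether a bin is light does not depend on $s_i$. Averaging over $s_i$ therefore removes all off-diagonal entries, and
$$\mathbb EY_i=\operatorname{diag}\big(\mu(h)(1-\pi_h)\big),\qquad\pi_h:=\mathbb E\sum_{b:\ (i,b)\text{ heavy}}|\kappa(ha_i/M-b/q)|^2.$$
Heavy bins have load at least $\Lambda/3$, so Lemma 4.1 gives $\pi_h\le C/\Lambda\le1/2$. Both matrix inequalities now follow from Lemma 2.2 with $\theta=1/4$ and $R=\lceil C\Lambda\log n\rceil$.

By Lemma 4.1, the expected number of heavy pairs is at most
$$CRn/\Lambda^2\le C'n\log n/\Lambda.$$
This is at most $\delta n/100$ if $\Lambda$ is a large multiple of $\delta^{-1}\log n$. Markov's inequality completes the proof. ∎

The last estimate is the central point. The number of progressions grows linearly in $\Lambda$, whereas the number of heavy bins per progression decays quadratically.

### 4.2 The reconstruction algorithm

**Theorem 4.3.** *Let $S\subset\mathbb Z_M$ have $n$ elements, let $\gamma\ge M/\varphi(M)$, and let $\mu$ be an adapted profile whose support has $n'$ elements. A randomized algorithm with $O(\gamma n'\log^C(\gamma n'))$ operations finds, with probability at least $0.9$, indices $j_1,\dots,j_L\in\mathbb Z_M$ with $L\le Cn$, possibly repeated, and a linear map $\mathcal R:\mathbb C^L\to\mathbb C^S$ with the following properties.*

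*(i) For every $y\in\mathbb C^L$, we have $\|\mathcal Ry\|^2\le\frac{32}n\|y\|^2$.*

*(ii) For every $f$ of the form (2.1) with $c_h=0$ outside $\operatorname{supp}\mu$,*
$$\big\|\mathcal R\,(f(j_l))_{l=1}^L-c_S\big\|^2\le16\sum_{h\in\operatorname{supp}\mu\setminus S}\frac{|c_h|^2}{\mu(h)}.$$
*In particular, $\mathcal R$ is exact if $c$ is supported on $S$.*

*(iii) For every $0<\varepsilon\le1/2$, the vector $\mathcal Ry$ is computed deterministically, with error at most $\varepsilon\|y\|/\sqrt n$, in $O\big(\gamma n\log^3(\gamma n)\log^2(\gamma n/\varepsilon)\big)$ operations.*

*Proof.* Use Lemma 4.2 with $\delta=1$, and put
$$B:=(PV,\ H),\qquad B_0:=(PV_S,\ H).$$
The two blocks have orthogonal ranges. Thus $\|B\|^2\le5/4$, $\|B\|_F^2\le3n$ and $B_0^*B_0\succeq\mathbf 1/4$.

Products with $P$, $H$ and $H^*$ require $O(R)$ FFTs of length $q$. Up to diagonal factors, each block of $V$ is a matrix from Lemma 2.1 with $r=1$. We can therefore apply Theorem 3.3 with $k=3n$ and $\theta=1/8$ at the stated cost. It gives a diagonal matrix $W$ with $O(n)$ nonzero entries and
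$$\tfrac18\mathbf 1\preceq B_0^*WB_0\preceq2\cdot\mathbf 1,\qquad\|W^{1/2}PV\|^2\le2,\qquad W\preceq\frac{2m}n\mathbf 1.\tag{4.4}$$

Let $j_1,\dots,j_L$ be the candidate nodes with positive weight. The vector $W^{1/2}\mathcal Df$ arises from $y=(f(j_l))_l$ by a diagonal scaling, and we use the same scaling for arbitrary $y\in\mathbb C^L$. Define $\mathcal Ry$ as the first component of the solution $(c',\zeta)$ of
$$\big\|W^{1/2}(PV_Sc'+H\zeta-\mathcal Df)\big\|\to\min.\tag{4.5}$$

By (4.4), the pseudoinverse of $W^{1/2}B_0$ has squared norm at most $8$. Since $|g_t|^2\le2$, we have $\|W^{1/2}\mathcal Df\|^2\le4\|y\|^2/n$. This proves (i).

For (ii), let $c''_h:=c_h/\sqrt{\mu(h)}$ for $h\in\operatorname{supp}\mu\setminus S$, and $c''_h:=0$ for $h\in S$. Then
$$\mathcal Df=PV_Sc_S+H(H^*\mathcal Df)+PVc''.$$
Problem (4.5) reproduces the first two terms exactly. The squared error is thus at most $8\|W^{1/2}PVc''\|^2\le16\|c''\|^2$.

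For (iii), replace the exponentials in $V_S$ by the approximation from Lemma 2.1 with accuracy $\varepsilon/(C\sqrt m)$. By (4.4), this changes $W^{1/2}B_0$ and its pseudoinverse by a small multiple of $\varepsilon$. The normal equations have bounded condition number, so $O(\log(1/\varepsilon))$ Richardson steps suffice. Each step costs $O(Rq\log q\,\log(m/\varepsilon))$ operations. ∎

**Algorithm 1** (Reconstruction from $O(|I|)$ nodes of a rank-1 lattice).

*Input:* a frequency set $I$, a reconstructing lattice $(\mathbf z,M)$, an accuracy $\varepsilon$.

1. Compute $S$ and let $\mu$ be its indicator function.
2. Draw $O(\log^2n)$ progressions and determine their heavy bins.
3. Compute $W$ by Theorem 3.3.
4. Sample $p$ at the lattice nodes of positive weight.
5. Solve (4.5) iteratively and discard $\zeta$.

*Output:* the coefficients $(\hat p_{\mathbf k})_{\mathbf k\in I}$ with accuracy $\varepsilon$ in the sense of Theorem 4.3(iii), provided that steps 1 to 3 succeed.

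*Complexity for prime $M$:* $n(\log n)^{O(1)}+O(dn)$ once for steps 1 to 3, and $O(n\log^3n\log^2(n/\varepsilon))$ for each polynomial.

A slower selection brings the number of nodes close to the lower bound $n$.

**Corollary 4.4.** *Let $0<\delta\le1$. There are at most $(1+\delta)n+3$ nodes and a linear map $\mathcal R$ that is exact for coefficients supported on $S$ and satisfies $\|\mathcal Ry\|\le C_\delta\|y\|_\infty$. It is applied with error $\varepsilon\|y\|_\infty$ at the cost in Theorem 4.3(iii), with a constant depending on $\delta$.*

*Proof.* We use the theorem of Batson, Spielman and Srivastava [4], see [3] for the complex case. For $b>1$ and any matrix $A$ with $D$ columns, it gives a diagonal $W\succeq0$ with at most $\lceil bD\rceil$ nonzero entries and $A^*A\preceq A^*WA\preceq C_bA^*A$.

Take Lemma 4.2 with $\delta/3$. Let $b=1+\delta/3$, and let $A$ be $B_0$ together with the constant column $m^{-1/2}$. The extra column gives $\operatorname{tr}W\le C_bm$, and hence $\|W^{1/2}\mathcal Df\|^2\le2C_b\|y\|_\infty^2$. The rest follows as in Theorem 4.3. ∎

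## 5 Well conditioned Fourier matrices with a fast algorithm

Theorem 4.3 gives a stable left inverse of the Fourier matrix, but no bound of optimal order for its largest singular value. We now control both ends of the spectrum. In this section, $K$ denotes quantities of the form
$$K=\exp\big(C(\log n)^{2/3}\log\log n\big)=n^{o(1)},$$
where $C$ may change and may depend on the parameters $\theta$ and $\nu$ of Theorem 5.3. We put
$$u:=\max\{4,\lceil(\log_2n)^{1/3}\rceil\},\qquad q:=2^u,\qquad r:=u^2+u,$$
so that $n\le q^{u^2}\le q^r\le Kn$.

We draw $a_1,\dots,a_r$ independently and uniformly from $\mathbb Z_M$ and put $\xi_h:=(ha_i/M)_{i=1}^r\in\mathbb T^r$. Partition $\mathbb T$ into $q$ equal arcs, and $\mathbb T^r$ into the corresponding $q^r$ cells. We follow the loads one coordinate at a time, an approach also used for other hash families in [7].

**Lemma 5.1.** *For every fixed profile $\mu$, with probability at least $0.99$, each cell $Q$ satisfies*
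$$\sum_{h:\ \xi_h\in Q}\mu(h)\le q^{8u}.$$

*Proof.* Consider first one coordinate. Let $\mu':\mathbb Z_M\to[0,1]$ have total mass $\lambda>0$. Let $a$ be uniform, and let $\lambda'$ be the mass of those $h$ for which $ha/M$ lies in a fixed arc.

The Fejér kernel $|q^{-1}\sum_{t=0}^{q-1}e(ty)|^2$ is at least $2/5$ for $|y|_{\mathbb T}\le1/(2q)$, and its Fourier coefficients lie in $[0,1/q]$. Therefore
$$\lambda'\le\frac5{2q}\Big(\lambda+2\sum_{t=1}^{q-1}|F_t|\Big),\qquad F_t:=\sum_h\mu'(h)\,e(tha/M).$$
For fixed $h$, the congruence $t(h-h')\equiv0\pmod M$ has at most $t<q$ solutions $h'$. Hence $\mathbb E|F_t|^2\le q\lambda$, and Markov's inequality gives
$$\mathbb P(\lambda'>5\lambda/q)\le2q^{3/2}\lambda^{-1/2}\le q^{-3u}\qquad\text{if }\lambda\ge q^{8u}.\tag{5.1}$$

Now fix a cell. Let $\lambda_i$ be the mass of those $h$ for which the first $i$ coordinates of $\xi_h$ lie in the arcs of this cell. Call step $i$ a *failure* if $\lambda_{i-1}\ge q^{8u}$ and $\lambda_i>5\lambda_{i-1}/q$.

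Given the earlier coordinates, a failure has probability at most $q^{-3u}$ by (5.1). The probability that some cell has at least $u$ failures is thus at most
$$q^r\,2^r\,q^{-3u^2}\le q^{-u^2}<0.01.$$
Suppose that a cell has fewer than $u$ failures and $\lambda_r>q^{8u}$. Then all $\lambda_i$ exceed $q^{8u}$, so at least $u^2$ steps reduce the mass by the factor $5/q$. This gives
$$\lambda_r\le2n(5/q)^{u^2}\le2\cdot5^{u^2}<q^{8u},$$
a contradiction. ∎

**Lemma 5.2.** *On the event of Lemma 5.1, the matrix*
$$E_\mu:=\big(q^{-r/2}\sqrt{\mu(h)}\,e(t\cdot\xi_h)\big)_{t\in\{0,\dots,q-1\}^r,\ h\in\operatorname{supp}\mu}$$
*satisfies $\|E_\mu\|^2\le K$.*

*Proof.* After a unitary discrete Fourier transform in $t$, the entries are $\kappa_{b,h}\sqrt{\mu(h)}$ with
$$|\kappa_{b,h}|\le\prod_{i=1}^r\frac C{1+q|\xi_{h,i}-b_i/q|_{\mathbb T}}.$$
Hence $\sum_b|\kappa_{b,h}|\le(C\log q)^r$. Summing cell by cell gives $\sum_h|\kappa_{b,h}|\mu(h)\le q^{8u}(C\log q)^r$. The assertion follows from (2.2). ∎

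**Theorem 5.3.** *Fix $0<\theta\le1/2$ and $\nu\ge1$, and let $S\subset\mathbb Z_M$ have $n$ elements.*

*(a) Let $\mu$ be an adapted profile whose support has $n'\le n^2$ elements. Let $\mu_0$ be any fixed profile, which the algorithm need not know. A randomized algorithm with $Kn'$ operations finds indices $j_1,\dots,j_L$ and weights $w_l>0$ such that the following holds with probability at least $0.9$. We have $L\le Cn/\theta^2$, and for all $f$ of the form (2.1),*
$$(1-\theta)\|c\|^2\le\sum_lw_l|f(j_l)|^2\le(1+\theta)\|c\|^2\qquad\text{if }\operatorname{supp}c\subset S,\tag{5.2}$$
$$\sum_lw_l|f(j_l)|^2\le2\sum_{h\in\operatorname{supp}\mu}\frac{|c_h|^2}{\mu(h)}\qquad\text{if }\operatorname{supp}c\subset\operatorname{supp}\mu,\tag{5.3}$$
$$\sum_lw_l|f(j_l)|^2\le K\sum_{h\in\operatorname{supp}\mu_0}\frac{|c_h|^2}{\mu_0(h)}\qquad\text{if }\operatorname{supp}c\subset\operatorname{supp}\mu_0.\tag{5.4}$$

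*(b) There is a set $J\subset\mathbb Z_M$ with $|J|\le Cn$ such that the unweighted matrix $(e(hj/M))_{j\in J,h\in S}$ has condition number at most $C$.*

*The weighted Fourier matrix with columns $h\in S$ in (a), the matrix in (b), their adjoints and their pseudoinverses can each be applied with relative accuracy $n^{-\nu}$ in $Kn$ operations.*

*Proof.* With probability at least $0.98$, the bound of Lemma 5.2 holds for both $\mu$ and $\mu_0$. Fix such $a_1,\dots,a_r$ and draw independent uniform shifts $s_1,\dots,s_R$. The $m=Rq^r$ candidate nodes are
$$j(i,t):=s_i+t_1a_1+\dots+t_ra_r,\qquad t\in\{0,\dots,q-1\}^r.$$
Let $V$ have the entries $m^{-1/2}\sqrt{\mu(h)}\,e(hj(i,t)/M)$, and define $V_0$ in the same way with $\mu_0$. Then $\|V_0\|^2\le K$, and
$$V^*V=\frac1R\sum_iD_i^*E_\mu^*E_\mu D_i,\qquad D_i:=\operatorname{diag}(e(hs_i/M)).$$
The summands have norm at most $K$ and expectation $\operatorname{diag}\mu$. By Lemma 2.2, some $R\le K$ ensures $\|V^*V-\operatorname{diag}\mu\|\le\theta/2$ with probability at least $0.99$.

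We have $m\le Kn$ and $(C\log n)^r\le K$. By Lemma 2.1, $V$ and $V^*$ can be applied with any fixed polynomial accuracy in $Kn'$ operations. Theorem 3.3 with $k=2n$ gives a diagonal matrix $W\preceq K\mathbf 1$ with $O(n/\theta^2)$ nonzero entries and
$$\|V^*WV-\operatorname{diag}\mu\|\le\theta.$$
Let the $w_l$ be the nonzero entries of $W/m$. Then (5.2) and (5.3) follow. Estimate (5.4) follows from $\|W^{1/2}V_0\|^2\le\|W\|\,\|V_0\|^2$.

For (b), we use the following consequence of [20], see [22] and [21, Theorem 2.3]. If $v_1,\dots,v_m\in\mathbb C^n$ satisfy $\|v_j\|^2=n/m$ and $\frac12\mathbf 1\preceq\sum_jv_jv_j^*\preceq\frac32\mathbf 1$, then some subfamily of at most $C_1n$ vectors satisfies
$$C_2\frac nm\mathbf 1\preceq\sum v_jv_j^*\preceq C_3\frac nm\mathbf 1,$$
with absolute positive constants.

Apply this to the rows of $V$, with $\mu$ the indicator function of $S$. We obtain a list of nodes whose Fourier matrix has squared singular values in $[C_2n,C_3n]$. Each row has squared norm $n$, so no node occurs more than $C_3$ times. After removing repetitions, the squared singular values lie in $[C_2n/C_3,C_3n]$.

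In both cases, the nodes belong to the candidate set. Products with the columns $h\in S$ therefore cost $Kn$ operations by Lemma 2.1. The pseudoinverse needs $O(\log n)$ Richardson steps. ∎

## 6 Approximate reconstruction of functions

We return to $\mathbb T^d$. Let $\Pi_I$ be the space of trigonometric polynomials supported on $I$. For continuous $f$, we write $\mathcal Rf\in\Pi_I$ for the polynomial whose coefficients are computed from the samples $f(\mathbf x_{j_l})$.

### 6.1 Continuous functions

**Corollary 6.1.** *For every finite $I$ and every reconstructing rank-1 lattice for $I$, the map from Theorem 4.3 satisfies*
$$\|f-\mathcal Rf\|_{L^2}\le C\inf_{p\in\Pi_I}\|f-p\|_{L^\infty}\qquad\text{for all }f\in C(\mathbb T^d).$$

*Proof.* We have $f-\mathcal Rf=(f-p)-\mathcal R(f-p)$. Now use Theorem 4.3(i) and $L\le Cn$. ∎

Without a fast algorithm, such an inequality with $O(n)$ samples is due to Temlyakov [25]. The right-hand side is at most $C\sum_{\mathbf k\notin I}|\hat f_{\mathbf k}|$. Hence the $L^2$ error bounds of [15] for the spaces $\mathcal A^{\alpha,\beta,\gamma}(\mathbb T^d)$ hold, up to an absolute factor, with $O(|I|)$ samples in place of $M$.

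### 6.2 Hilbert spaces

Let $\omega:\mathbb Z^d\to(0,\infty)$ satisfy $\sum_{\mathbf k}\omega(\mathbf k)^{-2}<\infty$. Let $\mathcal H^\omega$ be the space with the norm
$$\|f\|_\omega^2:=\sum_{\mathbf k}\omega(\mathbf k)^2|\hat f_{\mathbf k}|^2.$$
Order the frequencies $\mathbf k_1,\mathbf k_2,\dots$ so that $\sigma_i:=1/\omega(\mathbf k_i)$ is nonincreasing, and put
$$\tau_n:=\Big(\frac1n\sum_{i>n}\sigma_i^2\Big)^{1/2}.$$
By [9], $O(n)$ samples allow the worst case $L^2$ error $\tau_n$. No method with $L$ samples has an error below $\sigma_{L+1}$. So $\tau_n$ is the optimal order whenever $\sigma_i\asymp i^{-\alpha}(\log i)^\beta$ with $\alpha>1/2$. This includes the Sobolev spaces of dominating mixed smoothness $\alpha$, where $\beta=(d-1)\alpha$.

**Theorem 6.2.** *(a) For all $d$, $\omega$ and $n$, there are at most $Cn$ nodes of a rank-1 lattice and a linear sampling operator $\mathcal R$ with*
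$$\|f-\mathcal Rf\|_{L^2}\le C\tau_n\|f\|_\omega\qquad\text{for all }f\in\mathcal H^\omega.$$
*Once nodes and weights are chosen, the coefficients of $\mathcal Rf$ are computed from the samples, with error $\varepsilon\|f\|_{L^\infty}$, in $O(n\log^3n\log^2(n/\varepsilon))$ operations. All constants are absolute.*

*(b) Suppose that $\sigma_i\le C_0i^{-\alpha}(\log(i+1))^\beta$ and $\|\mathbf k_i\|_\infty\le C_0i^{C_0}$, where $\alpha>1/2$ and $\beta\ge0$. Suppose also that the first $n^{1+o(1)}$ pairs $(\mathbf k_i,\sigma_i)$ are given. Then a randomized algorithm with $d\,n^{1+o(1)}$ operations finds $O(n)$ lattice nodes and weights with the following property. With probability at least $0.8$, weighted least squares on $\{\mathbf k_1,\dots,\mathbf k_{2n}\}$ has the worst case $L^2$ error $O(n^{-\alpha}(\log n)^\beta)$ on the unit ball of $\mathcal H^\omega$, and it is computed with any fixed polynomial accuracy in $n^{1+o(1)}$ operations. Here the constants may depend on $\alpha$, $\beta$ and $C_0$.*

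*Proof.* Let $I:=\{\mathbf k_1,\dots,\mathbf k_{2n}\}$ and $\tau\ge\tau_n$, so that $\sigma_{2n}\le\tau$. Choose $n_2\ge2n$ with $\sum_{i>n_2}\sigma_i^2\le\tau^2$.

Take a prime $M$ larger than $100n_2^2$ and larger than $2\max_{i\le n_2}\|\mathbf k_i\|_\infty$. Choose $\mathbf z\in\mathbb Z_M^d$ uniformly. Two of the first $n_2$ frequencies have the same residue with probability $1/M$. So the residues $h_i:=\mathbf k_i\cdot\mathbf z\bmod M$, $i\le n_2$, are distinct with probability at least $0.99$.

Let $\|f\|_\omega\le1$, and write $f_{(a,b]}$ for the part of its Fourier series with $a<i\le b$. Then
$$\|f-f_{(0,2n]}\|_{L^2}\le\tau,\qquad\|f_{(n_2,\infty)}\|_{L^\infty}\le\tau,\tag{6.1}$$
where the second bound follows from the Cauchy–Schwarz inequality.

(a) Take $\tau=\tau_n$. Define $\mu(h_i):=1$ for $i\le2n$, $\mu(h_i):=\sigma_i^2/\tau^2$ for $2n<i\le n_2$, and $\mu:=0$ elsewhere. This is an adapted profile for a set of size $2n$.

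The map from Theorem 4.3, with $\gamma=2$, reproduces $f_{(0,2n]}$. Part (ii) gives $\|\mathcal Rf_{(2n,n_2]}\|_{L^2}\le4\tau$, and part (i) gives $\|\mathcal Rf_{(n_2,\infty)}\|_{L^2}\le C\tau$. Together with (6.1), this proves (a).

(b) We may assume that $n$ is large. Take $\tau=C'n^{-\alpha}(\log n)^\beta\ge\tau_n$. Let $K$ be the quantity in (5.4) for sets of size $2n$ and $\theta=1/2$, and put
$$n_1:=\lceil nK^{2/(2\alpha-1)}\rceil=n^{1+o(1)},\qquad\tau_0^2:=\frac1n\sum_{i>n_1}\sigma_i^2=O(K^{-2}\tau^2).$$
We can choose $n_2\ge2n_1$ and $M$ polynomial in $n$. Such a prime is found in randomized polylogarithmic time.

Define $\mu$ as in (a), but only for $i\le2n_1$. Define $\mu_0(h_i):=\sigma_i^2/\tau_0^2$ for $2n_1<i\le n_2$, and $\mu_0:=0$ elsewhere. This is a profile, since $\sigma_{2n_1}\le\tau_0$ and its total mass is at most $n$.

Apply Theorem 5.3(a). Its algorithm uses only the first $2n_1$ frequencies. By (5.2), we have $\sum_lw_l\le3/2$, and the weighted least squares operator satisfies
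$$\|\mathcal Rg\|_{L^2}^2\le2\sum_lw_l|g(\mathbf x_{j_l})|^2$$
for every continuous $g$. From (5.3), (5.4) and (6.1), we obtain
$$\|\mathcal Rf_{(2n,2n_1]}\|_{L^2}^2\le4\tau^2,\qquad\|\mathcal Rf_{(2n_1,n_2]}\|_{L^2}^2\le2K\tau_0^2,\qquad\|\mathcal Rf_{(n_2,\infty)}\|_{L^2}^2\le3\tau^2.$$
Since $\mathcal R$ reproduces $f_{(0,2n]}$, the total error is $O(\tau)$. ∎

## 7 Conclusion

Every reconstructing rank-1 lattice contains $O(|I|)$ nodes from which all polynomials supported on $I$ are recovered stably. Apart from a factor polynomial in $\log\log M$, both the recovery and the choice of the nodes have nearly linear cost. This answers the question at the end of [15], with a running time that exceeds $O(|I|\log|I|)$ by logarithmic factors.

The selection of the nodes is randomized, and the unweighted set in Theorem 5.3(b) is only shown to exist. The constants in Section 3 are large, and we have made no numerical tests. We do not know whether the cost $O(|I|\log|I|)$ can be reached with uniform stability, or whether the factor $K$ in Theorem 5.3 can be replaced by a power of $\log|I|$.

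## References

[1] C. Anderson and M. Dahleh. Rapid computation of the discrete Fourier transform. *SIAM J. Sci. Comput.* 17, 1996.

[2] F. Bartel, L. Kämmerer, D. Potts, and T. Ullrich. On the reconstruction of functions from values at subsampled quadrature points. *Math. Comp.* 93, 2024. arXiv:2208.13597.

[3] F. Bartel, M. Schäfer, and T. Ullrich. Constructive subsampling of finite frames with applications in optimal function recovery. *Appl. Comput. Harmon. Anal.* 65, 2023.

[4] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.

[5] G. Byrenheid, L. Kämmerer, T. Ullrich, and T. Volkmer. Tight error bounds for rank-1 lattice sampling in spaces of hybrid mixed smoothness. *Numer. Math.* 136, 2017.

[6] M. Cai and T. Goda. A note on approximation in weighted Korobov spaces via multiple rank-1 lattices. arXiv:2601.20290, 2026.

[7] L. E. Celis, O. Reingold, G. Segev, and U. Wieder. Balls and bins: smaller hash families and faster evaluation. *SIAM J. Comput.* 42, 2013.

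[8] M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. In *ICALP*, 2016.

[9] M. Dolbeault, D. Krieg, and M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. *Appl. Comput. Harmon. Anal.* 63, 2023.

[10] J. Du and J. Dick. A deterministic multiple-shift lattice algorithm for function approximation in Korobov and half-period cosine spaces. arXiv:2604.01146, 2026.

[11] H. Hassanieh, P. Indyk, D. Katabi, and E. Price. Nearly optimal sparse Fourier transform. In *STOC*, 2012.

[12] A. Jambulapati, V. Reis, and K. Tian. Linear-sized sparsifiers via near-linear time discrepancy theory. In *SODA*, 2024.

[13] L. Kämmerer. Constructing spatial discretizations for sparse multivariate trigonometric polynomials that allow for a fast discrete Fourier transform. *Appl. Comput. Harmon. Anal.* 47, 2019.

[14] L. Kämmerer, S. Kunis, and D. Potts. Interpolation lattices for hyperbolic cross trigonometric polynomials. *J. Complexity* 28, 2012.

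[15] L. Kämmerer, D. Potts, and T. Volkmer. Approximation of multivariate functions by trigonometric polynomials based on rank-1 lattice sampling. Preprint 145, DFG-SPP 1324, 2013.

[16] M. Kapralov. Sample efficient estimation and recovery in sparse FFT via isolation on average. In *FOCS*, 2017.

[17] B. Käßemodel, S. Neumayer, and T. Ullrich. Sparse grids corrected by digital nets: optimal explicit sampling recovery of functions with bounded mixed derivative in $L_p$. arXiv:2612.04302, 2026.

[18] M. B. T. Knudsen. Linear hashing is awesome. In *FOCS*, 2016.

[19] Y. T. Lee and H. Sun. An SDP-based algorithm for linear-sized spectral sparsification. In *STOC*, 2017.

[20] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182, 2015.

[21] N. Nagel, M. Schäfer, and T. Ullrich. A new upper bound for sampling numbers. *Found. Comput. Math.* 22, 2022.

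[22] S. Nitzan, A. Olevskii, and A. Ulanovskii. Exponential frames on unbounded sets. *Proc. Amer. Math. Soc.* 144, 2016.

[23] V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. In *SODA*, 2020.

[24] D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.* 40, 2011.

[25] V. N. Temlyakov. On optimal recovery in $L_2$. *J. Complexity* 65, 2021.

[26] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

[27] *Optimal sampling recovery of functions with mixed smoothness.* Preprint, arXiv:2612.06814, 2026.
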